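# A short convergence proof for a partial bundle method for linearly constrained minimax problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Tang, Chen and Jian proved that their partial bundle method, without subgradient aggregation, stops after finitely many iterations on a linearly constrained convex minimax problem, provided that the tolerances are positive and the initial level set is bounded. We give a simpler proof of this theorem. The usual analysis of null steps, which estimates the growth of the optimal values of the subproblems, is replaced by one observation: during an endless run of null steps the models would increase to a finite convex function, and so converge uniformly on compact sets. With one more inequality, the proof also applies when the objective is merely bounded below on the feasible set.

**Keywords** Minimax problems, Bundle method, Partial cutting-planes model, Finite termination, Dini's theorem

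**Mathematics subject classifications** 90C25, 90C30, 65K05

## 1. Introduction

Let $f_1,\dots,f_m:\mathbb R^n\to\mathbb R$ be convex, possibly nonsmooth, functions. This paper concerns the problem

$$
\min_{x\in X}\ f(x):=\max_{1\le j\le m}f_j(x),\qquad X:=\{x\in\mathbb R^n:\langle a_i,x\rangle\le b_i,\ i=1,\dots,p\}\neq\emptyset. \tag{1}
$$

When $m$ is large, one would like to reject a poor trial point without evaluating every component. Gaudioso, Giallombardo and Miglionico [5] achieved this for unconstrained problems by building the model from cuts of single components. Kiwiel [8] placed their method in a framework of partially inexact oracles, and corrected and strengthened its convergence results. Tang, Chen and Jian [13] treated problem (1). Their main result [13, Theorem 2] says that if the initial level set is bounded, then their Algorithm 1 stops after finitely many iterations at an approximately optimal point.

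Most of the work in proving such a result goes into the null steps. The standard argument [2, 7] uses the strong convexity of the subproblem to show that its optimal value grows by a multiple of the squared distance between trial points. It deduces that successive trial points approach each other, and then uses a bound on the subgradients at those points to contradict the null step test. This is the route of [13, Lemmas 5 and 6]. Growth of the optimal value also underlies the complexity analyses of Du and Ruszczyński [4] and Díaz and Grimmer [3], and the recent ones of Liao and Zheng [10] and Lin and Zhang [9]. An older argument, going back to the cutting-planes method of Cheney and Goldstein [1] and Kelley [6], obtains two nearby trial points by compactness and compares them through a bound on the slopes of the cuts.

We prove [13, Theorem 2] for the same algorithm, under the same assumption, by a shorter route. The proof has the following features.

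(i) Null steps are handled by applying Dini's theorem to the models. The optimal value of the subproblem never appears, no two trial points are compared, and no subgradient at a rejected trial point is estimated.

(ii) A single inequality bounds the trial points and keeps the proximal parameter away from zero. Bundle resets need not be counted.

(iii) Descent steps, resets and null steps are then excluded for the same reason: each forces a jump of fixed size in a monotone convergent sequence.

The closest predecessor of (i) is the compactness argument of [1, 6]. Like that argument, ours needs the cuts to be retained during null steps. The use of the cut at the stability center in (ii) comes from [13, Lemma 4], and the treatment of descent steps is standard. The tools are all classical, and our contribution is the way they are combined.

Section 2 fixes the terminology and recalls two textbook facts. Section 3 states the algorithm, and Section 4 proves the theorem. Section 5 weakens the level set assumption, and Section 6 concludes. Throughout, $\|\cdot\|$ is the Euclidean norm and $\partial$ is the subdifferential of convex analysis.

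## 2. Preliminaries

### 2.1. Cuts and the partial cutting-planes model

A *cut* of a convex function $F:\mathbb R^n\to\mathbb R$ at a point $z$ is an affine function

$$
\ell(y)=F(z)+\langle s,y-z\rangle,\qquad s\in\partial F(z).
$$

Thus $\ell\le F$ and $\ell(z)=F(z)$. A *bundle* $\mathcal B_k$ is a nonempty finite family of cuts, each of them a cut of $f$ or of some $f_j$. Its *partial cutting-planes model* [5] is the convex function

$$
\varphi_k:=\max_{\ell\in\mathcal B_k}\ell\ \le\ f .
$$

### 2.2. Two textbook facts

Apart from the Karush–Kuhn–Tucker conditions of quadratic programming, we use only the following results.

**(F1)** A convex function $\mathbb R^n\to\mathbb R$ is continuous, and its subgradients are uniformly bounded on every bounded set [11, Corollary 10.1.1 and Theorem 24.7].

**(F2)** (Dini's theorem.) If a monotone sequence of continuous functions on a compact set converges pointwise to a continuous function, then it converges uniformly [12, Theorem 7.13].

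## 3. The algorithm

Given a stability center $x^k\in X$, a bundle $\mathcal B_k$ and a proximal parameter $t_k>0$, the method solves

$$
\begin{aligned}
\min_{v\in\mathbb R,\ d\in\mathbb R^n}\quad & v+\frac1{2t_k}\|d\|^2\\
\text{s.t.}\quad & \ell(x^k+d)-f(x^k)\le v,\quad \ell\in\mathcal B_k,\\
& \langle a_i,x^k+d\rangle\le b_i,\quad i=1,\dots,p.
\end{aligned}\tag{2}
$$

Let $(v_k,d^k)$ be its unique solution, and let $\lambda_\ell^k\ge0$, $\mu_i^k\ge0$ be any Lagrange multipliers. Put $y^{k+1}=x^k+d^k\in X$ and

$$
g^k=\sum_{\ell}\lambda^k_\ell\,\nabla\ell+\sum_i\mu^k_i a_i,\qquad
\epsilon_k=\sum_{\ell}\lambda^k_\ell\big(f(x^k)-\ell(x^k)\big)+\sum_i\mu^k_i\big(b_i-\langle a_i,x^k\rangle\big). \tag{3}
$$

The following is Algorithm 1 of [13], with two changes of notation. We store a cut $\ell$ as an affine function, so that its linearization error $f(x^k)-\ell(x^k)$ needs no update formula. We also write the scan of the components as one step.

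**Algorithm 1**

**Step 0.** Choose $x^1\in X$, $\epsilon>0$, $\eta>0$, $\bar t>0$, $\sigma>1$ and $\beta\in(0,1)$. Let $\mathcal B_1$ consist of one cut of $f$ at $x^1$. Set $t_1=\bar t$ and $k=1$.

**Step 1.** Solve (2) and compute $y^{k+1}$, $g^k$ and $\epsilon_k$.

**Step 2.** If $\|g^k\|\le\eta$ and $\epsilon_k\le\epsilon$, stop. If $\|g^k\|>\eta$, go to Step 4.

**Step 3 (reset).** Here $\|g^k\|\le\eta$ and $\epsilon_k>\epsilon$. Set $x^{k+1}=x^k$ and $t_{k+1}=t_k/\sigma$, and let $\mathcal B_{k+1}$ consist of one cut of $f$ at $x^k$. Increase $k$ by one and go to Step 1.

**Step 4 (null step).** Examine the components in any order, looking for an index $h$ with

$$
f_h(y^{k+1})>f(x^k)+\beta v_k. \tag{4}
$$

If there is none, go to Step 5. Otherwise set $x^{k+1}=x^k$ and $t_{k+1}=t_k$, and form $\mathcal B_{k+1}$ by adding to $\mathcal B_k$ a cut of $f_h$ at $y^{k+1}$. Increase $k$ by one and go to Step 1.

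**Step 5 (descent step).** Here $f(y^{k+1})\le f(x^k)+\beta v_k$. Set $x^{k+1}=y^{k+1}$ and $t_{k+1}=\bar t$, and form $\mathcal B_{k+1}$ by adding to $\mathcal B_k$ a cut of $f$ at $x^{k+1}$. Increase $k$ by one and go to Step 1.

By induction, $x^k\in X$, $0<t_k\le\bar t$, and $\mathcal B_k$ contains a cut of $f$ at $x^k$. The first lemma records the usual optimality relations of (2).

**Lemma 1**
*At every iteration, $\epsilon_k\ge0$, $d^k=-t_kg^k$, and*

$$
v_k=\varphi_k(y^{k+1})-f(x^k)=-t_k\|g^k\|^2-\epsilon_k, \tag{5}
$$

$$
f(x)\ge f(x^k)-\epsilon_k+\langle g^k,x-x^k\rangle\qquad\text{for all }x\in X. \tag{6}
$$

*Proof*
The first equality in (5) holds because $v_k$ is the least $v$ feasible with $d^k$. Stationarity in $v$ and $d$ gives $\sum_\ell\lambda_\ell^k=1$ and $d^k=-t_kg^k$. By (3),

$$
\sum_\ell\lambda_\ell^k\,\ell(x)+\sum_i\mu_i^k\big(\langle a_i,x\rangle-b_i\big)=f(x^k)-\epsilon_k+\langle g^k,x-x^k\rangle .
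$$

For $x\in X$ the left side is at most $f(x)$. This gives (6), and $x=x^k$ gives $\epsilon_k\ge0$. At $x=y^{k+1}$ the left side equals $f(x^k)+v_k$ by complementary slackness, which completes (5). $\square$

In particular $v_k\le0$, so $f(x^k)$ never increases.

## 4. Global convergence

We work under the hypothesis of [13].

**Assumption 1**
*The set $\Gamma$ of points $x\in X$ with $f(x)\le f(x^1)$ is bounded.*

**Lemma 2**
*If the centers $x^k$ are bounded, then so are the trial points $y^{k+1}$, and there is $\tau>0$ such that $t_k\ge\tau$ for all $k$.*

*Proof*
By (F1), some $M>0$ bounds the norms of all subgradients of $f$ at the centers. The constraint of (2) given by the cut of $f$ at $x^k$ yields $v_k\ge-M\|d^k\|$. By Lemma 1, this reads

$$
t_k\|g^k\|^2+\epsilon_k\le Mt_k\|g^k\|. \tag{7}
$$

Hence $\|g^k\|\le M$ and $\|y^{k+1}-x^k\|\le\bar tM$. At a reset, (7) gives $\epsilon<Mt_k\eta$, so $t_{k+1}>\epsilon/(\sigma M\eta)$. The other steps keep $t_k$ or restore it to $\bar t$. We may therefore take $\tau=\min\{\bar t,\ \epsilon/(\sigma M\eta)\}$. $\square$

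**Theorem 1** ([13, Theorem 2])
*Under Assumption 1, for all $\epsilon>0$ and $\eta>0$, Algorithm 1 stops at some iteration $k_*$, where $\|g^{k_*}\|\le\eta$ and $\epsilon_{k_*}\le\epsilon$. The point $x^{k_*}\in X$ is approximately optimal, in the sense that*

$$
f(x^{k_*})\le f(x)+\eta\|x-x^{k_*}\|+\epsilon\qquad\text{for all }x\in X. \tag{8}
$$

*Proof*
Once the algorithm stops, (8) follows from (6). Suppose that it never stops. The centers lie in the compact set $\Gamma$, so $f(x^k)$ is bounded below and Lemma 2 applies. At every null or descent step we have $\|g^k\|>\eta$, and so by (5),

$$
v_k\le-c,\qquad c:=\tau\eta^2>0 .
$$

(a) Each descent step lowers $f(x^k)$ by at least $\beta c$. So there are finitely many descent steps.

(b) Once they are over, $t_k$ never increases, and each reset divides it by $\sigma$. Since $t_k\ge\tau$, there are finitely many resets.

(c) Thus all iterations from some index $K$ on are null steps, and $\varphi_k\le\varphi_{k+1}\le f$ for $k\ge K$. The pointwise limit $\varphi$ of the models is finite and convex, hence continuous. By Dini's theorem, $\varphi_k\to\varphi$ uniformly on a closed ball containing all the trial points. Therefore

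$$
\varphi_{k+1}(y^{k+1})-\varphi_k(y^{k+1})\to0 .
$$

But the new cut and (4) give $\varphi_{k+1}(y^{k+1})>f(x^k)+\beta v_k$, whereas $\varphi_k(y^{k+1})=f(x^k)+v_k$ by (5). Hence

$$
\varphi_{k+1}(y^{k+1})-\varphi_k(y^{k+1})>(1-\beta)c\qquad\text{for all }k\ge K, \tag{9}
$$

a contradiction. $\square$

**Remark 1**

(1) Taking for $x$ in (8) a minimizer of $f$ on $X$, which lies in $\Gamma$, gives $f(x^{k_*})-\min_Xf\le\eta\operatorname{diam}\Gamma+\epsilon$.

(2) The appeal to Dini's theorem can be replaced by two lines. By (9) and monotonicity, $\varphi(y^{k+1})\ge\varphi_q(y^{k+1})+(1-\beta)c$ whenever $k\ge q\ge K$. Letting $y^{k+1}$ tend to a cluster point $\bar y$ along a subsequence, and then $q\to\infty$, gives the absurdity $\varphi(\bar y)\ge\varphi(\bar y)+(1-\beta)c$.

(3) Part (c) takes the place of Lemmas 5 and 6 of [13]. It uses only two properties of the trial points: they are bounded, and $\varphi_k(y^{k+1})\le f(x^k)-c$. It does not otherwise use the fact that they solve (2).

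## 5. Improvement of the assumption

Assumption 1 served only to bound the centers and to bound $f(x^k)$ from below. A familiar telescoping estimate shows that the second bound implies the first.

**Theorem 2**
*Theorem 1 remains true if Assumption 1 is replaced by $\inf_Xf>-\infty$.*

*Proof*
At a descent step, Lemma 1 and $\|g^k\|>\eta$ give

$$
f(x^k)-f(x^{k+1})\ge\beta t_k\|g^k\|^2\ge\beta\eta\,\|x^{k+1}-x^k\| .
$$

At the other steps the center does not move. Summing, we get $\|x^k-x^1\|\le\big(f(x^1)-\inf_Xf\big)/(\beta\eta)$ for all $k$. The centers are therefore bounded, and the proof of Theorem 1 applies. $\square$

**Remark 2**
The lower bound cannot be omitted. For $n=m=1$, $f(x)=2\eta x$ and $X=(-\infty,0]$, every iteration is a descent step with $g^k=2\eta$.

## 6. Conclusions

We have proved the finite termination theorem of [13] from the optimality conditions of the subproblem, inequality (7), and the monotonicity of $f(x^k)$, $t_k$ and $\varphi_k$ in turn. The proof covers every convex problem (1) whose objective is bounded below on the feasible set. Like the theorem itself, it gives no iteration bound and concerns the method that keeps its cuts between resets. For complexity estimates, or for the aggregated variant in [13, Section 5], whose models need not increase, the strong convexity argument remains the appropriate tool.
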